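# How inexact should the tangent step be? Sharp thresholds for inexact restoration on polynomial problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the inexact restoration method of Birgin, Bueno, Martini, Moreno, Senne, and Siqueira, the optimization step $d$ may violate the linearized constraints by $O(\|d\|^2)$. We show that using this tolerance can be better than solving the subproblem exactly. With exact steps and first-order models, the iterates can circle forever on a polynomial problem in four variables. On one fixed polynomial problem in five variables, they attain the known bound $O(\varepsilon_{\rm feas}^{-1}+\varepsilon_{\rm opt}^{-2})$ as the initial point varies. We then add one subproblem that uses a tolerance of order $\|d\|^p$. For smooth definable problems on a compact polytope and $2\le p<3$, all runs have uniformly bounded length, without any constraint qualification. Unless the restoration fails, the iterates converge and the complexity drops to $O(\varepsilon_{\rm feas}^{-1/2}+\varepsilon_{\rm opt}^{-1})$, with a problem-dependent constant. Convergence can fail for every $p\ge3$. The infimum of the exponents of $\varepsilon_{\rm opt}^{-1}$ that are valid for all polynomial problems is exactly $\min\{2,\max\{1,p-2\}\}$.

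**Key words:** Inexact Restoration, Sequential Quadratic Programming, convergence of iterates, complexity, Kurdyka–Łojasiewicz inequality.

## 1 Introduction

Two basic questions about an optimization method are whether its iterates converge and how soon they become nearly stationary. For general smooth functions the answers are pessimistic. Descent trajectories may fail to converge [1], and about $\varepsilon^{-2}$ iterations may be needed to make the gradient smaller than $\varepsilon$ [11, 12]. The examples behind these statements oscillate infinitely often or change with $\varepsilon$. For a fixed polynomial, or more generally a function definable in an o-minimal structure, the Kurdyka–Łojasiewicz inequality [18] forces bounded descent sequences to converge under standard conditions [1, 5]. Josz [17] bounds the length of the gradient method uniformly over a bounded set of initial points, for small steps and bounded continuous trajectories. This gives an $O(\varepsilon^{-1})$ bound.

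Inexact Restoration (IR) methods [15, 20, 21] treat constraints $h(x)=0$ by alternating a partial recovery of feasibility with a tangent step. Bueno and Martínez [10] studied their complexity. Birgin et al. [6] placed them in a general merit function framework and added an acceleration by Sequential Quadratic Programming (SQP). They showed that the infeasibilities and the squared steps are summable, which yields the bound $O(\varepsilon_{\rm feas}^{-1}+\varepsilon_{\rm opt}^{-2})$. The exponent two also appears for SQP with full-rank Jacobians [13] and for the recent method of Li and Milz [19].

Other work concerns the quality of the limit points of IR [4] and its local convergence near regular solutions [7]. Bolte and Pauwels [9] proved convergence of the whole sequence for SQP methods with penalized subproblems on tame programs, under qualification conditions of Mangasarian–Fromovitz type. We know of no corresponding theorem for IR, and of no polynomial counterexample.

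Our question comes from a detail of [6]. At the restored point $y$, the step only has to satisfy $\|J_h(y)d\|\le\kappa_T\|d\|^2$ instead of $J_h(y)d=0$. This allows inaccurate subproblem solutions, and the analysis is the same whether the tolerance is used or not. Is anything gained by using it, and how much of it is needed?

We correct the exact tangent step by minimizing the same model nearby, with a tolerance of order $\|d\|^p$. Every $p\ge2$ gives an instance of the method of [6], and $p=\infty$ stands for no correction. Consider bounds $C(\varepsilon_{\rm feas}^{-\gamma/2}+\varepsilon_{\rm opt}^{-\gamma})$ on the number of iterations before the method finds an approximate stationary point or its restoration fails. The constant $C$ may depend on the problem, but not on the initial point. For smooth definable problems on a compact polytope, with no constraint qualification, we prove the following.

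| Tolerance exponent | Does every infinite run converge? | Upper bound holds with | Polynomial examples exclude |
|---|---|---|---|
| $2\le p<3$ | yes | $\gamma=1$ | $\gamma<1$ |
| $3\le p<4$ | no | every $\gamma>p-2$ | $\gamma<p-2$ |
| $4\le p\le\infty$ | no | $\gamma=2$ (known from [6]) | $\gamma<2$ |

The examples use first-order models and at most five variables. Those for exact steps satisfy a global linear error bound. They also apply to the accelerated method of [6], which on them accepts a unit SQP step at every iteration.

Several ingredients have precedents. Relaxing the linearized constraints of degenerate problems is the idea of penalized and stabilized SQP [9, 22]. The effect of redundant constraints such as $x_1=0$, $x_1x_2=0$ on approximate stationarity is known from [3]. Our invariant region argument follows the usual treatment of maps tangent to the identity [16]. The upper bounds apply the inequality of [8] to a reformulation with slack variables.

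The paper is organized as follows. Section 2 recalls the method and refines its descent property. Section 3 introduces the corrected step. Section 4 proves the upper bounds, and Section 5 presents the examples. Section 6 contains final remarks.

**Notation.** Norms are Euclidean, $J_h$ is the Jacobian of $h$, and $P_S$ is the projection onto $S$. The letter $C$ denotes positive constants that may change from line to line. They depend on the problem and the parameters, but not on the initial point, the iteration, or the choices made during a run.

## 2 The method and its descent property

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\quad x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. Multiplier estimates are kept in a set $\Lambda\subset\mathbb R^m$.

**Assumption A1** *The set $\Omega=\{x\mid \ell(x)\le0\}$ is nonempty and compact, where $\ell:\mathbb R^n\to\mathbb R^q$ is affine with Jacobian $A$. The set $\Lambda$ is nonempty and compact. The functions $f$ and $h$ are continuously differentiable, with Lipschitz derivatives on $\Omega$.*

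Let $L(x,\lambda)=f(x)+\lambda^Th(x)$ and $\Phi(x,\lambda,\theta)=\theta L(x,\lambda)+(1-\theta)\|h(x)\|$. For $y\in\Omega$, define

$$S(y)=\{x\in\Omega\mid J_h(y)(x-y)=0\},\qquad \operatorname{opt}(y)=\|P_{S(y)}(y-\nabla f(y))-y\|.$$

As in [6], the goal is a point that satisfies

$$\|h(y)\|\le\varepsilon_{\rm feas}\quad\text{and}\quad \operatorname{opt}(y)\le\varepsilon_{\rm opt}. \tag{2}$$

A feasible limit of points $y^k\in\Omega$ with $\operatorname{opt}(y^k)\to0$ is called an L-AGP point [2]. The following is Algorithm 4.3 of [6], with the restoration procedure left unspecified.

**Algorithm 2.1.** Let $x^0\in\Omega$, $\lambda^0\in\Lambda$, $\theta_0,r\in(0,1)$, $\alpha_\Phi\in(0,1-r)$, $\alpha_L,\beta,M,\kappa_T>0$, and $0<\sigma_{\min}\le\sigma_{\max}$ be given. Set $k\leftarrow0$.

**Step 1.** Either stop, declaring failure of the restoration, or find $y^k\in\Omega$ with

$$\|h(y^k)\|\le r\|h(x^k)\|,\qquad \|y^k-x^k\|\le\beta\|h(x^k)\|. \tag{3}$$

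**Step 2.** Choose $\lambda'\in\Lambda$, $\sigma\in[0,\sigma_{\max}]$, and a symmetric $H$ with $\|H\|\le M$.

**Step 3.** Let $Q(d)=\nabla L(y^k,\lambda')^Td+\frac12d^T(H+\sigma I)d$. Compute $d$ with

$$y^k+d\in\Omega,\qquad Q(d)\le0,\qquad \|J_h(y^k)d\|\le\kappa_T\|d\|^2. \tag{4}$$

**Step 4.** Choose $\lambda\in\Lambda$, and take the largest $\theta\in(0,\theta_k]$ with

$$\Phi(y^k,\lambda,\theta)\le\Phi(x^k,\lambda^k,\theta)-\alpha_\Phi\|h(x^k)\|. \tag{5}$$

**Step 5.** Test the conditions

$$L(y^k+d,\lambda)\le L(y^k,\lambda)-\alpha_L\|d\|^2, \tag{6}$$

$$\Phi(y^k+d,\lambda,\theta)\le\Phi(x^k,\lambda^k,\theta)-\alpha_\Phi\|h(x^k)\|. \tag{7}$$

If one fails, set $\sigma\leftarrow\max\{\sigma_{\min},10\sigma\}$ and go to Step 3.

**Step 6.** Set $d^k=d$, $Q_k=Q$, $x^{k+1}=y^k+d$, $\lambda^{k+1}=\lambda$, and $\theta_{k+1}=\theta$. Set $k\leftarrow k+1$ and go to Step 1.

**Remark.** Algorithm 4.1 of [6] implements Step 1, for a suitable $\beta$, with a bounded number of evaluations [6, Lemmas 4.3 and 4.4]. A point satisfying (3) always exists if the distance from each $x\in\Omega$ to the feasible set is at most $\beta\|h(x)\|$.

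Sums over $k$ will range over the completed iterations. We write

$$h_k=\|h(x^k)\|,\qquad s_k=\|d^k\|,\qquad a_k=h_k+s_k^2-Q_k(d^k).$$

The first part of the next lemma is from [6]. The second part keeps track of the whole model decrease, which may be much larger than $s_k^2$.

**Lemma 2.1** *Suppose that Assumption A1 holds. There is $C_0\ge1$ such that, in every run, $\sigma\le C_0$, $\theta_k\ge1/C_0$, and*

$$h_{k+1}\le rh_k+C_0s_k^2. \tag{8}$$

*Moreover, $a_k\le C_0$, and there are numbers $\Psi_k\in[-C_0,C_0]$ such that*

$$|\Psi_k-f(y^k)|\le C_0a_k,\qquad \Psi_k-\Psi_{k+1}\ge a_k/C_0 \tag{9}$$

*for all but at most $C_0$ exceptional indices. In particular, $\sum_ka_k\le C$.*

*Proof:* Put $L_k=L(x^k,\lambda^k)$. By (3), both $f(y^k)$ and $L(y^k,\lambda)$, for any $\lambda\in\Lambda$, are within $Ch_k$ of $L_k$. Hence (5) holds whenever $\theta C-(1-\theta)(1-r)\le-\alpha_\Phi$. Since $\alpha_\Phi<1-r$, this bounds $\theta$ away from zero. Taylor's formula and (4) give

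$$L(y^k+d,\lambda)-L(y^k,\lambda)\le Q(d)+(C-\sigma/2)\|d\|^2, \tag{10}$$

$$\|h(y^k+d)\|\le\|h(y^k)\|+C\|d\|^2.$$

The second inequality proves (8). Once $\sigma$ exceeds a constant, the two inequalities give (6) and $\Phi(y^k+d,\lambda,\theta)\le\Phi(y^k,\lambda,\theta)$, and hence (7). Thus $\sigma$, the number of trials per iteration, and $a_k$ are bounded.

By (6) and (10), $s_k^2-Q_k(d^k)\le C_1(L(y^k,\lambda^{k+1})-L_{k+1})$ for a constant $C_1$. Therefore, for a constant $C_2$,

$$a_k\le C_1(L_k-L_{k+1})+C_2h_k.$$

The numbers $\eta_k=(1-\theta_k)/\theta_k$ are nondecreasing and uniformly bounded. Call $k$ exceptional if $\eta_{k+1}-\eta_k>\alpha_\Phi/2$. The number of such indices is uniformly bounded. For any other $k$, dividing (7) by $\theta_{k+1}$ gives

$$\tfrac12\alpha_\Phi h_k\le(L_k+\eta_kh_k)-(L_{k+1}+\eta_{k+1}h_{k+1}).$$

Let $C_3=2C_2/\alpha_\Phi$ and $\Psi_k=L_k+\frac{C_3}{C_1+C_3}\eta_kh_k$. Then $a_k\le(C_1+C_3)(\Psi_k-\Psi_{k+1})$ and $|\Psi_k-f(y^k)|\le Ch_k$, which proves (9). Telescoping between exceptional indices bounds $\sum_k a_k$. □

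## 3 A step that uses the tolerance

We first state the property of the steps that the analysis needs. We then give a procedure that guarantees it.

**Assumption A2** *There are $p\in[2,\infty)$ and $K>0$, independent of the run, such that at every completed iteration*

$$\operatorname{opt}(y^k)\le Ks_k \tag{11}$$

*and there exist $\nu\in\mathbb R^m$ and $\omega\in\mathbb R^q_+$ with*

$$s_k\|\nabla f(y^k)+J_h(y^k)^T\nu+A^T\omega\|+s_k^p\|\nu\|-\omega^T\ell(y^k)\le Ka_k. \tag{12}$$

The three terms on the left of (12) are nonnegative. The second one limits the size of the multiplier in terms of the progress made.

Below, $d$ is called stationary for $Q$ on a convex set $Z$ if $d\in Z$ and $\nabla Q(d)^T(e-d)\ge0$ for all $e\in Z$. The following algorithm implements Step 3.

**Algorithm 3.1.** Let $p\in[2,\infty]$ and $\kappa>0$ be given.

**Step 1.** *Exact tangent step.* Compute $\hat d$, stationary for $Q$ on $S(y^k)-y^k$, with $Q(\hat d)\le0$. If $p=\infty$ or $\hat d=0$, return $d=\hat d$.

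**Step 2.** *Correction.* Let $\varrho=\|\hat d\|/2$. Return $d$, with $Q(d)\le0$, that is stationary for $Q$ on

$$\{d\mid y^k+d\in\Omega,\ \ \|d-\hat d\|\le\varrho,\ \ \|J_h(y^k)d\|\le\kappa\varrho^p\}. \tag{13}$$

**Remark.** Global minimizers meet these requirements, and both subproblems are convex if $H+\sigma I$ is positive semidefinite. The correction needs no new evaluations. Since

$$\varrho\le\|d\|\le3\varrho, \tag{14}$$

condition (4) holds with $\kappa_T=\kappa(\operatorname{diam}\Omega)^{p-2}$ when $p<\infty$, and with any $\kappa_T$ when $p=\infty$.

**Lemma 3.1** *Suppose that Assumption A1 holds and that the steps are computed by Algorithm 3.1. Then (11) holds for some $K$. If $p<\infty$, Assumption A2 holds with the same $p$.*

*Proof:* Write $y=y^k$, $d=d^k$, $J=J_h(y)$, and $B=H+\sigma I$. By Lemma 2.1, $\|B\|\le C$. The vector $J^T\lambda'$ is orthogonal to $S(y)-y$, so the stationarity of $\hat d$ reads

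$$y+\hat d=P_{S(y)}(y+\hat d-\nabla f(y)-B\hat d).$$

Projections are nonexpansive. Hence $\operatorname{opt}(y)\le(2+\|B\|)\|\hat d\|\le Cs_k$.

Now let $p<\infty$. If $\hat d=0$, take $\nu=0$ and $\omega=0$ in (12). Otherwise $\hat d$ satisfies the two norm constraints in (13) strictly, and the remaining constraints are affine. The sum rule for normal cones gives

$$-\nabla Q(d)=A^T\omega+J^T\nu'+u, \tag{15}$$

where

$$\omega\ge0,\qquad \omega^T\ell(y+d)=0,\qquad \nu'^TJd=\kappa\varrho^p\|\nu'\|,\qquad u^T(d-\hat d)=\varrho\|u\|.$$

Multiply (15) by $d-\hat d$. We have $J\hat d=0$ and $\omega^TA(d-\hat d)=-\omega^T\ell(y+\hat d)\ge0$, so

$$\kappa\varrho^p\|\nu'\|+\varrho\|u\|\le\nabla Q(d)^T(\hat d-d)\le Q(\hat d)-Q(d)+C\varrho^2\le Ca_k.$$

Multiplying (15) by $d$ instead gives

$$-\omega^T\ell(y)=\omega^TAd\le-\nabla Q(d)^Td+\|u\|\|d\|\le Ca_k.$$

With $\nu=\lambda'+\nu'$, we have $\nabla f(y)+J^T\nu+A^T\omega=-u-Bd$. Together with (14) and $s_k^p\le Cs_k^2$, these estimates prove (12). □

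**Remark.** For an exact step, the multipliers of the subproblem satisfy $\nabla f(y)+J^T\nu+A^T\omega=-Bd$ and $-\omega^T\ell(y)=-Q(d)-\frac12d^TBd$. Exact steps therefore satisfy Assumption A2 whenever $s_k^{p-2}\|\nu\|$ stays bounded. In particular, the next section applies to them with $p=2$ if their multipliers are bounded.

## 4 Convergence and complexity on definable problems

We refer to [14] for o-minimal structures. The next assumption holds if $f$ and $h$ are polynomial, semialgebraic, or analytic near $\Omega$. It also allows functions built from semialgebraic ones with $\exp$ and $\log$.

**Assumption A3** *The restrictions of $f$ and $h$ to $\Omega$ are definable in one o-minimal structure over the real field.*

We use two results of Bolte, Daniilidis, Lewis, and Shiota [8, Corollary 9 and Theorem 11 of the arXiv version]. They are stated there for Clarke subgradients, which include Fréchet subgradients. Let $F$ be a lower semicontinuous, definable, extended-real-valued function with bounded domain.

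1. Only finitely many numbers are limits of values $F(x^j)$ at points that have subgradients tending to zero.
2. For each $v\in\mathbb R$, there are $\epsilon>0$ and an increasing, continuous, definable function $\varphi$ on $[0,\epsilon)$, of class $C^1$ on $(0,\epsilon)$, with the following property. If $0<|F(x)-v|<\epsilon$, every subgradient $x^*$ at $x$ satisfies $\varphi'(|F(x)-v|)\|x^*\|\ge1$.

They imply an inequality that holds at infeasible points and for multipliers of any size.

**Lemma 4.1** *Suppose that Assumptions A1 and A3 hold. Let $G=(h,\ell)$, and let $N\ge3$ be odd. There are a nonempty finite set $V\subset\mathbb R$ and a nonincreasing function $\chi:(0,\infty)\to(0,\infty)$, integrable on bounded intervals, such that*

$$\chi(\operatorname{dist}(f(x),V))\Big(\|\nabla f(x)+J_G(x)^T\mu\|+\sum_i|\mu_i|\,|G_i(x)|^{1-1/N}\Big)\ge1 \tag{16}$$

*for all $\mu\in\mathbb R^{m+q}$ and all $x\in\Omega$ with $f(x)\notin V$.*

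*Proof:* The set $X=\{(x,z)\mid x\in\Omega,\ G_i(x)=z_i^N\text{ for all }i\}$ is compact and definable. It projects onto $\Omega$ because $N$ is odd. Let $F(x,z)=f(x)$ on $X$ and $F=+\infty$ elsewhere.

The smooth function $f(x)+\sum_i\mu_i(G_i(x)-z_i^N)$ agrees with $F$ on $X$. Its gradient is therefore a Fréchet subgradient of $F$ at each point of $X$. The norm of this gradient is at most $N$ times the expression in parentheses in (16).

Let $V$ consist of $0$ and the numbers given by the first result. Apply the second result at each $v\in V$. Each $\varphi'$ is integrable near zero and, being definable, monotone near zero. So these finitely many derivatives have a common nonincreasing integrable majorant on some interval $(0,\epsilon)$.

Where $\operatorname{dist}(F,V)\ge\epsilon$, the subgradients are bounded away from zero, by the choice of $V$ and the compactness of $f(\Omega)$. Extend the majorant by zero, add a large constant, and multiply by $N$. This gives $\chi$. □

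We can now state the main positive result. By Lemma 3.1, it applies to Algorithm 3.1.

**Theorem 4.1** *Suppose that Assumptions A1, A2, and A3 hold, with $2\le p<4$. Let $\gamma\in[1,2]$ satisfy $\gamma>p-2$. Then every run of Algorithm 2.1 satisfies*

$$\sum_k\Big(\|x^{k+1}-x^k\|^\gamma+\|h(x^k)\|^{\gamma/2}+\operatorname{opt}(y^k)^\gamma\Big)\le C. \tag{17}$$

*Hence the number of iterations at which $y^k$ violates (2) is at most $C(\varepsilon_{\rm feas}^{-\gamma/2}+\varepsilon_{\rm opt}^{-\gamma})$. If $p<3$, one may take $\gamma=1$. In that case, unless the restoration fails, $\{x^k\}$ and $\{y^k\}$ converge to the same L-AGP point.*

*Proof:* We restrict all sums to an arbitrary finite initial part of the run and bound $\sum s_k^\gamma$ in three stages.

*Reduction to long steps.* Since $\gamma/2\le1$, (8) gives $h_{k+1}^{\gamma/2}\le r^{\gamma/2}h_k^{\gamma/2}+Cs_k^\gamma$. Thus, for a constant $C_4$,

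$$\sum h_k^{\gamma/2}\le C_4\Big(1+\sum s_k^\gamma\Big). \tag{18}$$

Call $k$ long if $2C_4s_k^\gamma>h_k^{\gamma/2}$. The other indices contribute at most $\frac12(1+\sum s_k^\gamma)$ to $\sum s_k^\gamma$. It is therefore enough to bound the sum over long indices. For these, $s_k>0$ and $\|h(y^k)\|\le Cs_k^2$.

*One long step.* Fix an odd $N\ge5$ with $p-2+2/N\le\gamma$. Take $V$ and $\chi$ from Lemma 4.1, and put $\delta(t)=\operatorname{dist}(t,V)$. Let $k$ be long, write $y,s,a$ for $y^k,s_k,a_k$, and take $\nu,\omega$ from (12).

Replace $\omega$ by a basic optimal solution of the linear program

$$\min\{-\ell(y)^T\omega'\mid A^T\omega'=A^T\omega,\ \omega'\ge0\}.$$

This preserves (12) and ensures that $\|\omega\|\le C\|A^T\omega\|$. Since $a\ge s^2$ and $s$ is bounded, (12) yields

$$\|\nabla f(y)+J_h(y)^T\nu+A^T\omega\|\le Ka/s,\qquad \|\nu\|+\|\omega\|\le Cas^{-p}.$$

It follows that

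$$\sum_i|\nu_i|\,|h_i(y)|^{1-1/N}\le Cas^{2-2/N-p}\le Cas^{-\gamma}.$$

For $t\ge0$ we have $t^{1-1/N}\le t/s+s^{N-1}$, as one sees by comparing $t$ with $s^N$. Hence

$$\sum_i\omega_i|\ell_i(y)|^{1-1/N}\le Ka/s+Cas^{N-1-p}\le Cas^{-\gamma}.$$

Applying (16) with $\mu=(\nu,\omega)$ gives

$$s_k^\gamma\le Ca_k\,\chi(\delta(f(y^k)))\qquad\text{if } f(y^k)\notin V. \tag{19}$$

*Summation.* The exceptional indices of Lemma 2.1 contribute at most $C$. They split the other indices into at most $C_0+1$ blocks. By (9), within one block the intervals $I_k=(\Psi_k-a_k/C_0,\Psi_k]$ are disjoint subsets of $[-C_0,C_0]$. Moreover, $|t-f(y^k)|\le2C_0a_k$ for $t\in I_k$.

Let $k$ be a long index of the block, and let $t\in I_k\setminus V$. There are two cases.

- If $\delta(f(y^k))\ge2C_0a_k$, then $\delta(t)\le2\delta(f(y^k))$, and (19) gives $s_k^\gamma\le Ca_k\chi(\delta(t)/2)$.
- Otherwise $\delta(t)\le4C_0a_k$, and $s_k^\gamma\le C\sqrt{a_k}\le Ca_k\delta(t)^{-1/2}$.

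Averaging over $I_k$, we obtain in both cases

$$s_k^\gamma\le C\int_{I_k}\Big(\chi(\delta(t)/2)+\delta(t)^{-1/2}\Big)\,dt.$$

The integrand does not depend on the run. It is integrable on $[-C_0,C_0]$ because $V$ is finite. Hence $\sum s_k^\gamma\le C$.

Now (17) follows from (18), (11), and $\|x^{k+1}-x^k\|\le\beta h_k+s_k$. The iteration bound follows from (17) and (3). If $\gamma=1$, then $\{x^k\}$ is a Cauchy sequence. Also $h_k\to0$, $y^k-x^k\to0$, and $\operatorname{opt}(y^k)\to0$, which proves the last claim. □

For every $p\in[2,\infty]$, Lemmas 2.1 and 3.1 give (17) with $\gamma=2$ for Algorithm 3.1. This is the bound of [6]. With the restoration procedure of [6], all these iteration bounds are also evaluation bounds.

## 5 Polynomial examples

In the examples, degenerate constraints confine each tangent step to one curve of a family. A straight step leaves its curve by a second-order amount. On the new curve, the minimizer of $f$ lies slightly further ahead, so the method keeps chasing it around a circle.

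### 5.1 The problems and the algorithmic choices

Identify $\mathbb R^2$ with $\mathbb C$. For $x=(\xi,v,\zeta)\in\mathbb C\times\mathbb C\times\mathbb R$, define

$$g=|\xi|^2-1,\qquad \Xi=(1-g/2)\xi,\qquad w=v-\Xi,\qquad z=\bar\xi w,\qquad u=\zeta-|v|^2.$$

Let $\sigma=10^{-2}$, and let $\psi$ be either $gw$ or the complex square $w^2$. We use two problems, labeled by $\mu\in\{1/2,0\}$:

$$(\mathrm P_{1/2})\qquad f=\sigma\operatorname{Re}((1+8i)z),\qquad h=(g,\psi),\qquad \Omega=[-3,3]^4;$$

$$(\mathrm P_0)\qquad f=\sigma u+\sigma\operatorname{Re}((4+8i)z),\qquad h=(g,gu,\psi),\qquad \Omega=[-3,3]^5.$$

Problem $(\mathrm P_{1/2})$ has no variable $\zeta$. For it, we omit all $\zeta$-components below and set $u\equiv0$. With $\rho=(1-\mu)^2$, both objectives read $\sigma u+\sigma\operatorname{Re}((4\rho+8i)z)$.

All the data are real polynomials of degree at most six. If $\psi=gw$, the feasible set is $\{x\in\Omega\mid|\xi|=1\}$. The distance to it is $\big||\xi|-1\big|\le\|h(x)\|$, so a global linear error bound holds.

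We use first-order models: $\Lambda=\{0\}$, $H=0$, and $\sigma=10^{-2}$ in Step 2. The other choices are those of the experiments in [6], namely $\theta_0=0.9$, $r=0.3$, and $\alpha_L=\alpha_\Phi=10^{-8}$.

The restoration is also the one implemented in [6]. At $x=x^k$, it declares failure if $\|P_\Omega(x-J_h(x)^Th(x))-x\|\le10^{-12}\|h(x)\|$ and $h(x)\ne0$. Otherwise it computes

$$y=\operatorname*{argmin}_{y\in\Omega}\ \|h(x)+J_h(x)(y-x)\|^2+10^{-8}\|y-x\|^2. \tag{20}$$

It returns $y$ if $\|h(y)\|\le r\|h(x)\|$ and $\frac12\|h\|^2$ has decreased by at least $10^{-8}\|y-x\|^2$. In our runs this first trial always succeeds, and (3) holds with $\beta=1$.

The accelerated method [6, Algorithm 4.5] begins each iteration by minimizing $\nabla f(x)^Td+\frac\sigma2\|d\|^2$ subject to $x+d\in\Omega$ and $h(x)+J_h(x)d=0$. It moves to $x+d$, skipping both phases, if two tests hold. One is (7) at the point $x+d$, with $\theta=\theta_k$. The other is $f(x+d)\le f(x)-\alpha_L\|d\|^2+\tilde\alpha\|h(x)\|$, where $\tilde\alpha>0$ is a parameter.

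We treat three settings together.

- **(I)** $\psi=gw$, with exact steps. Here we put $\gamma=2$.
- **(II)** $\psi=gw$, with the accelerated method. Here we put $\gamma=2$.
- **(III)** $\psi=w^2$, with Algorithm 3.1, $3\le p<\infty$, and $\kappa=10^{-4}$. Here we put $\gamma=\min\{p-2,2\}$.

### 5.2 One iteration

When $\operatorname{Im}z<0$, define $b>0$, $t\in\mathbb R$, and $\phi$ by

$$z=-b(t+i),\qquad \phi=-\tfrac12\operatorname{Im}((4\rho+8i)z)=2b(2t+\rho).$$

For small $b_0>0$, consider the open set

$$U=\{x\mid 0<b<b_0,\ \ |t-\mu|<0.01,\ \ |g/\phi^2-1|<0.01,\ \ |u|<1\}.$$

The values of $\xi\ne0$, of $z$, and, in $(\mathrm P_0)$, of $u$ can be prescribed freely. So $U$ contains points with every $b\in(0,b_0)$. For $b_0$ small, points of $U$ satisfy

$$1.9b<\phi<2.6b,\qquad |w|^2=\frac{(1+t^2)\phi^2}{4(2t+\rho)^2(1+g)}<0.27g,\qquad g\le\|h(x)\|\le2\phi^2. \tag{21}$$

They are also at distance at least $1/2$ from the boundary of $\Omega$. All steps below are $O(b)$, so the bounds are never active. Every $O(\cdot)$ is uniform on $U$, and we decrease $b_0$ finitely many times without comment.

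**Lemma 5.1** *In each setting, let $x^k=x\in U$ and $\theta_k=0.9$. Then the iteration accepts its first trial point $x^+$, and $\theta_{k+1}=0.9$. Moreover,*

$$\xi^+=(1+i\phi)\xi+O(b^2),\qquad |g^+-\phi^2|\le10^{-7}\phi^2,\qquad u^+=u+O(b^\gamma), \tag{22}$$

$$z^+=z-i\phi z+\phi^2/2+R,\qquad |R|\le10^{-3}b\phi,\qquad R=O(b^{1+\gamma}). \tag{23}$$

*At $x^k$, and at $y^k$ when it is computed, $\|h\|\ge10^{-9}b^2$ and $\operatorname{opt}\ge10^{-2}b$.*

*Proof:* We follow the parts of the iteration in order. The symbol $D$ denotes real differentials.

*Restoration.* We have $\nabla g=(2\xi,0,0)$, $\psi=O(b^2)$, and $D\psi=O(b)$. Hence

$$J_h^Th=(1+u^2)g\nabla g+O(b^3),\qquad J_h^TJ_h=(1+u^2)\nabla g\nabla g^T+O(b^2).$$

The first formula and (21) exclude failure. Solving (20) gives

$$y=x-\big(\tfrac12(1-\tau)g\xi,\,0,\,0\big)+O(b^3),\qquad \tau=\frac{10^{-8}}{4(1+u^2)+10^{-8}}\in(10^{-9},10^{-8}).$$

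Thus $g(y)=\tau g+O(b^3)\ge10^{-9}b^2$. The derivative of $\Xi$ in the direction $\xi$ is $-\frac32g\xi$. So $w$, $z$, $u$, and $f$ change by only $O(b^3)$ from $x$ to $y$. By (21), $\|h(y)\|\le0.28g\le r\|h(x)\|$. Also $\|y-x\|\le g$, while $\frac12\|h\|^2$ decreases by at least $0.4g^2$. The restoration therefore returns $y$.

*Tangent step.* At both $x$ and $y$ we have $g\ne0$ and $w\ne0$. At these points, the kernel of $J_h$ is the common kernel of $Dg$, $Dw$, and $Du$. It is spanned by

$$e=\big(i\xi,\ i\Xi,\ 2\operatorname{Re}(i\Xi\bar w)\big),\qquad \|e\|^2=2+O(b^2).$$

Since $Dz\,e=-iz$, we get $\nabla f^Te=-2\sigma\phi+O(b^3)$ at both points. This proves the bound on $\operatorname{opt}=|\nabla f^Te|/\|e\|$. It also gives $\hat d=(\phi+O(b^3))e(y)$. So $\hat x=y+\hat d$ satisfies

$$\hat\xi=\big(1+i\phi-\tfrac12(1-\tau)g\big)\xi+O(b^3),\qquad \hat v=v+i\phi\xi+O(b^3). \tag{24}$$

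In $(\mathrm P_0)$, the function $u$ is quadratic and $Du(y)\hat d=0$. Hence $\hat u=u-\phi^2+O(b^3)$.

From (24) we compute, in turn,

$$\hat g=\tau g+\phi^2+O(b^3),\qquad \hat\Xi=\Xi+(i\phi-\phi^2/2)\xi+O(b^3),$$

$$\hat w=w+\tfrac12\phi^2\xi+O(b^3),\qquad \hat z=z-i\phi z+\tfrac12\phi^2+O(b^3).$$

Therefore $\operatorname{Re}((4\rho+8i)(\hat z-z))=-2(1-\rho)\phi^2+O(b^3)$. In both problems it follows that

$$f(\hat x)\le f(x)-\sigma\phi^2+O(b^3). \tag{25}$$

In setting (I), $x^+=\hat x$, so (22) and (23) hold.

*SQP step.* In setting (II), the linearized constraints are equivalent to $Dg\,d=-g$, $Dw\,d=0$, and $Du\,d=0$. They have a particular solution $(-g\xi/2,0,0)+O(b^4)$, whose leading term is orthogonal to $e(x)$. The SQP step is thus

$$d=(-g\xi/2,0,0)+\phi\,e(x)+O(b^3).$$

So $x^+$ satisfies all the formulas obtained for $\hat x$, with $\tau=0$.

*Correction.* In setting (III), $x^+=\hat x+\Delta$, where $\Delta$ minimizes

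$$\nabla Q(\hat d)^T\Delta+\tfrac\sigma2\|\Delta\|^2\quad\text{subject to}\quad\|\Delta\|\le\varrho,\quad\|J_h(y)\Delta\|\le\kappa\varrho^p.$$

Here $\varrho\le\phi$. In this part of the proof, $e$, $\xi$, $\Xi$, $w$, and all differentials are evaluated at $y$.

Since $\nabla Q(\hat d)\perp e$, removing a nonzero component of $\Delta$ along $e$ would preserve feasibility and lower the objective. Hence $\Delta\perp e$, and

$$\nabla f(y)^T\Delta=\nabla Q(\hat d)^T\Delta\le0.$$

The rows of $J_h(y)\Delta$, together with $g(y)\ge10^{-9}b^2$, give

$$|Dg\,\Delta|\le\kappa\phi^p,\qquad |Dw\,\Delta|\le\frac{\kappa\phi^p}{2|w|}=O(b^{p-1}),\qquad Du\,\Delta=O(b^{p-2}). \tag{26}$$

As $p\ge3$, the first two estimates show that $(\Delta_\xi,\Delta_v)=\alpha(i\xi,i\Xi)+O(b^2)$ for some real $\alpha$. Since $\Delta\perp e$ and $\Delta_\zeta e_\zeta=O(b^2)$, we get $\alpha=O(b^2)$. Hence $(\Delta_\xi,\Delta_v)=O(b^2)$.

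Each $F\in\{g,z,u,f\}$ is a polynomial in the coordinates of $(\xi,v)$ plus a constant multiple of $\zeta$. Therefore

$$F(x^+)=F(\hat x)+DF\,\Delta+O(b^3).$$

In particular, (25) holds at $x^+$, and (22) follows from (26). Finally, $Dz\,\Delta=\bar\xi\,Dw\,\Delta+O(b^3)$. By (21) and (26),

$$|\bar\xi\,Dw\,\Delta|\le(1+O(b^2))\frac{\kappa\phi^3}{2b}\le4\cdot10^{-4}b\phi.$$

Together with (26), this proves (23).

*Acceptance.* Since $f(y)=f(x)+O(b^3)$ and $\|h(y)\|\le0.3\|h(x)\|$, condition (5) holds with $\theta=0.9$. The trial step has norm at most $3\phi$. So (25) gives (6), and in setting (II) it gives the corresponding test on $f$.

To check (7), note that $\|h\|$ is the norm of the pair $(g\sqrt{1+u^2},|\psi|)$. By (22) and (23), we have $u^+-u=O(b)$ and $|\psi^+|-|\psi|=O(b^3)$. Thus

$$\|h(x^+)\|-\|h(x)\|\le\sqrt2\,|g^+-g|+O(b^3)\le0.015\phi^2.$$

The merit function changes by at most $(-0.009+0.0015)\phi^2+O(b^3)$. By (21), this is less than $-\alpha_\Phi\|h(x)\|$. □

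The next lemma shows that the iterates can leave $U$ only through the bounds on $b$ and $u$. We measure their size by $E=b(2-\mu-t)$, which satisfies $0.99b<E<2.01b$ when $|t-\mu|<0.01$.

**Lemma 5.2** *Under the hypotheses of Lemma 5.1, we have $b^+>0$, $|t^+-\mu|<0.01$, $|g^+/(\phi^+)^2-1|<0.01$, and*

$$|E^+-(1-\mu\phi)E|\le3|R|. \tag{27}$$

*Proof:* The imaginary and real parts of (23) are

$$b^+=b(1-\phi t)-\operatorname{Im}R,\qquad b^+t^+=bt+\phi b(1-2t-\rho)-\operatorname{Re}R.$$

Multiplying the first equation by $2-\mu$ and subtracting the second gives (27). We also obtain $b^+=b(1+O(b))$ and

$$b^+(t^+-t)=-\phi b(t-\mu)(2-\mu-t)-\operatorname{Re}R+t\operatorname{Im}R.$$

Since $2-\mu-t>0.99$ and $|R|\le10^{-3}b\phi$,

$$|t^+-\mu|\le(1-0.99\phi)|t-\mu|+0.002\phi<0.01.$$

Finally, $z^+=z+O(b^2)$ gives $\phi^+=\phi(1+O(b))$. The claim on $g^+$ then follows from (22). □

### 5.3 Nonconvergence and lower bounds

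The first theorem shows that the condition $p<3$ for convergence in Theorem 4.1 cannot be weakened.

**Theorem 5.1** *Consider problem $(\mathrm P_{1/2})$ with the choices of Section 5.1, in any of the settings (I)–(III). For a nonempty open set of initial points, the run is infinite and the set of limit points of $\{x^k\}$ is the whole circle $\{(\xi,\xi)\mid|\xi|=1\}$. In settings (I) and (II), none of these limit points is a KKT point.*

*Proof:* Take any $x^0\in U$ with $b<b_0/3$. Here $u\equiv0$ and $0.99b<E<1.01b$. By (21), (23), and (27), as long as $x^k\in U$,

$$E_k-2E_k^2\le E_{k+1}\le E_k-E_k^2/2.$$

Thus $E_k$ decreases, and Lemma 5.2 shows by induction that all iterates lie in $U$. The differences $1/E_{k+1}-1/E_k$ lie between two positive constants. Hence $E_k$, and with it $b$ and $\phi$ at $x^k$, are of exact order $1/k$.

It follows that $g(x^k)\to0$ and $w(x^k)\to0$, so all limit points lie on the circle. By (22), the argument of $\xi^k$ increases by an amount of exact order $1/k$ at iteration $k$. These increments tend to zero and have infinite sum. Every point of the circle is therefore a limit point.

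If $\psi=gw$, all constraint gradients on the circle are multiples of $\nabla g$, whose $v$-component is zero. The $v$-component of $\nabla f$ is nonzero, and no bound is active. So the KKT conditions fail. □

The second theorem shows that the bound of [6] is attained on a single polynomial problem. It also shows that the exponent in Theorem 4.1 cannot be taken below $p-2$.

**Theorem 5.2** *Consider problem $(\mathrm P_0)$ with the choices of Section 5.1. Let $\gamma=2$ in settings (I) and (II), and $\gamma=\min\{p-2,2\}$ in setting (III). There is $c>0$ with the following property. For all sufficiently small $\varepsilon_{\rm feas},\varepsilon_{\rm opt}>0$, there is an initial point such that, for all*

$$k\le c\,\big(\varepsilon_{\rm feas}^{-\gamma/2}+\varepsilon_{\rm opt}^{-\gamma}\big),$$

*iteration $k$ is completed and neither $x^k$ nor $y^k$, when computed, satisfies (2).*

*Proof:* Put $\epsilon=10^6\min\{\sqrt{\varepsilon_{\rm feas}},\varepsilon_{\rm opt}\}$, and suppose that $\epsilon<b_0/3$. Choose $x^0\in U$ with $E_0=\epsilon$ and $u=0$.

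Since $\mu=0$, (22), (23), and (27) give

$$|E_{k+1}-E_k|\le C\epsilon^{1+\gamma},\qquad |u(x^{k+1})-u(x^k)|\le C\epsilon^\gamma$$

whenever $x^k\in U$ and $E_k\le2\epsilon$. By induction and Lemma 5.2, $x^k\in U$ and $\epsilon/2\le E_k\le2\epsilon$ for all $k\le\epsilon^{-\gamma}/(2C)$.

For these $k$ we have $b\ge\epsilon/5$. By Lemma 5.1, at $x^k$ and at $y^k$,

$$\|h\|\ge40\min\{\varepsilon_{\rm feas},\varepsilon_{\rm opt}^2\},\qquad \operatorname{opt}\ge2000\min\{\sqrt{\varepsilon_{\rm feas}},\varepsilon_{\rm opt}\}.$$

At least one inequality in (2) therefore fails. Finally, $\epsilon^{-\gamma}$ is at least a constant multiple of $\varepsilon_{\rm feas}^{-\gamma/2}+\varepsilon_{\rm opt}^{-\gamma}$. □

**Corollary 5.1** *For $p\in[2,\infty]$, consider Algorithm 2.1 with steps from Algorithm 3.1. Call $\gamma>0$ valid if, for every polynomial problem satisfying Assumption A1 and every choice of parameters, the number of iterations at which $y^k$ violates (2) is $O(\varepsilon_{\rm feas}^{-\gamma/2}+\varepsilon_{\rm opt}^{-\gamma})$ uniformly over all runs. The infimum of the valid exponents is*

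$$\min\{2,\max\{1,p-2\}\}.$$

*Proof:* The upper bounds were proved in Section 4. Theorem 5.2 gives the lower bound for $p\ge3$.

For $p<3$, we use a standard example. Let $N\ge2$, $f=\sigma x_1^{2N}/(2N)$, $h=x_2$, $\Omega=[-1,1]^2$, and $x^0=(1/2,0)$, with the choices of Section 5.1. The tangent step minimizes $Q$ without constraints, so the correction vanishes. The step reduces $f$ by at least $\sigma\|d\|^2/4$ and is accepted. The iteration is $x_1\leftarrow x_1-x_1^{2N-1}$, so $x_1^k$ has exact order $k^{-1/(2N-2)}$. Reaching (2) thus takes on the order of $\varepsilon_{\rm opt}^{-(2N-2)/(2N-1)}$ iterations. Since $N$ is arbitrary, no $\gamma<1$ is valid. □

## 6 Final remarks

On definable problems, the tangency tolerance affects both the convergence and the complexity of IR. With exact tangent steps, polynomial data and an error bound neither ensure convergence of the iterates nor improve the known complexity. One additional subproblem with a tolerance exponent $2\le p<3$ gives both, with the same restoration, merit function, and acceptance tests. The quadratic tolerance already allowed in [6] is in this range.

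Theorem 4.1 does not extend to the accelerated method. In setting (II) every SQP step is accepted, so no change to the two-phase iteration can prevent the circling. The acceleration step or its acceptance test would have to be modified.

Some questions remain open. We have not decided whether $\gamma=p-2$ itself is valid for $3\le p<4$. The examples use exact arithmetic and first-order models, and we do not know whether similar ones exist for the exact Hessians used in the experiments of [6]. The constant in Theorem 4.1 is not explicit, and we have not tested the correction numerically.
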